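\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\Sy}{\mathbb S}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}

\title{Updating sparse matrix polynomials with no spillover:\\ generic eigendata and graph rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\small\noindent{\bf Abstract.}
We study updates of a real symmetric matrix polynomial that preserve its connectivity graph and have no spillover on prescribed eigenpairs. The graph is connected, and the model is generic among those with its sparsity pattern. The updates range over an arbitrary linear space within this pattern, subject to a regularity condition that holds whenever one of the mass, damping and stiffness matrices is kept fixed. We prove that any $k$ eigenpairs of the model impose exactly as many conditions on the updates as $k$ generic pairs of a scalar and a vector. For undamped models with known mass, it follows that $p$ eigenpairs can be reassigned locally, subject only to mass orthogonality and with no spillover on $q$ others, if and only if the graph is generically rigid in $\R^{p+q-1}$. For damped models on a planar triangulation with at least six vertices, with one matrix known and the other two free on the graph, six eigenpairs can be assigned locally and any eight determine the model. If all three matrices are updated and the graph has maximum degree $\delta$, every update that retains $3\delta+2$ eigenpairs is a rescaling.}

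\medskip\noindent{\bf Keywords.} Model updating, spillover, connectivity, inverse eigenvalue problem, rigidity

\medskip\noindent{\bf AMS subject classifications.} 15A22, 15A29, 65F18, 52C25, 05C50

\section{Introduction}

A finite element model
\[
M\ddot x(t)+D\dot x(t)+Kx(t)=0
\]
is updated by changing its real symmetric coefficients so that a few eigenpairs of $\lambda^2M+\lambda D+K$ agree with measurements. The update has no spillover on another eigenpair if it leaves that eigenpair unchanged. The updated model should still describe the same structure. Thus it should keep its symmetry, its definiteness and its connectivity: degrees of freedom that share no element must remain uncoupled.

Adhikari, Datta, Ganai and Karow \cite{ADGK} construct no spillover updates of structured pencils that preserve symmetry and, for suitable parameters, definiteness. Their updates are built from outer products of the vectors $Mx$, where $x$ runs over the eigenvectors whose eigenvalues are changed. Such matrices are in general full. Related work falls into three groups.

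\begin{itemize}
\item No spillover updates of quadratic models are studied in \cite{CLX,CDLX} and, for palindromic models, recently in \cite{ZWM}. These results impose no zero pattern.

\item Connectivity preserving methods go back at least to Kabe \cite{Kabe}. Chains are treated in \cite{Gladwell,CDY} and banded models in \cite{Yuan}. For general connectivity, Dong, Lin and Chu \cite{DLC} reconstruct parameters numerically from given eigendata. This leaves open what the graph of a model implies about the number of its eigenpairs that can be retained or reassigned.

\item Babecki, Steinerberger and Thomas \cite{BST} study reweightings of a graph that retain $k$ Laplacian eigenpairs, and propose a counting heuristic for their existence. Generic Laplacian eigenvectors are known to have nonzero and, apart from the constant one, distinct entries \cite{PPP,PGPR}. Di Rocco, Sturmfels and Sverrisd\'ottir \cite{DSS} express the dimension of the variety of eigenvectors of a matrix space through the rank of $H\mapsto Hx$ at one eigenvector $x$. The problem below requires the value of the corresponding rank at several eigenvectors of the same model.
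\end{itemize}

Let $G$ be a connected graph with vertices $1,\dots,n$, $n\ge2$, and $m$ edges. For a graph $H$ on these vertices, let $\Sy(H)$ be the space of real symmetric matrices whose off-diagonal entries vanish outside the edges of $H$. The diagonal is unrestricted. Fix $d\ge1$, put $G_0=G$, and fix spanning subgraphs $G_1,\dots,G_d$ of $G$, possibly without edges. The \emph{models} are the elements of
\[
\cP=\Big\{P(\lambda)=\sum_{j=0}^d\lambda^jA_j:\ A_j\in\Sy(G_j)\Big\}.
\]
This includes undamped models $\lambda M+K$ and damped models $\lambda^2M+\lambda D+K$, with lumped or consistent mass. The permitted updates form a linear subspace $\cL\subseteq\cP$. For instance, $\cL$ may be spanned by the element matrices of selected substructures. We consider two problems.

\medskip
({\bf P1}) {\bf (no spillover with prescribed connectivity)} Given $q$ \emph{fixed} eigenpairs of $P\in\cP$, determine the dimension of the space of all $\Delta\in\cL$ for which they remain eigenpairs of $P+\Delta$.

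\medskip
({\bf P2}) {\bf (change of eigenpairs with no spillover)} Decide whether such an update can also replace $p\ge1$ other eigenpairs by arbitrary nearby ones.

\medskip
For $\Lambda=(\lambda_1,\dots,\lambda_k)\in\C^k$ and $X=[x_1,\dots,x_k]\in\C^{n\times k}$ define the linear map
\[
R_{\Lambda,X}(\Delta)=[\Delta(\lambda_1)x_1,\dots,\Delta(\lambda_k)x_k].
\]
An update retains the eigenpairs $(\lambda_a,x_a)$ precisely when $R_{\Lambda,X}(\Delta)=0$. Set
\[
r_k(\cL)=\max_{\Lambda,X}\ \rank R_{\Lambda,X}|_{\cL_\C},
\qquad s_k(\cL)=\dim\cL-r_k(\cL),
\]
where the maximum is over all data, whether or not they are eigendata of a model. These numbers are attained at generic data and involve no eigenvalue problem.

The eigendata of a sparse model are in general far from generic. They depend on $\dim\cP$ parameters only, and they satisfy local relations at every vertex of small degree. Hence $s_q(\cL)$ is, a priori, just a lower bound for the dimension in ({\bf P1}). Example \ref{ex:star} shows that the gap can be of order $n$.

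The contributions of this paper are as follows. All of them concern generic $P\in\cP$.
\begin{enumerate}
\item There is no gap when $\cL$ is admissible (Definition \ref{def:adm}). Every choice of $k$ eigenpairs of $P$ then gives the rank $r_k(\cL)$ (Theorem \ref{thm:main}). Every subspace that leaves the leading coefficient fixed is admissible, and for $d\le2$ it suffices to leave any one coefficient fixed. This solves ({\bf P1}) and the local problem ({\bf P2}) for admissible $\cL$ (Theorem \ref{thm:update}).

\item For undamped models with known mass and $\cL=\Sy(G)$, the answers are invariants of bar and joint frameworks. The dimension in ({\bf P1}) is the dimension of the generic stress space of $G$ in $\R^{q-1}$. Problem ({\bf P2}) is locally solvable for mass orthogonal data exactly when $G$ is generically rigid in $\R^{p+q-1}$ (Theorem \ref{thm:undamped}). Explicit conditions are also obtained for damped models in which two matrices are updated (Theorem \ref{thm:damped}).

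\item When all coefficients are updated, retaining a number of eigenpairs that depends only on $d$ and the maximum degree of $G$ forces all eigenpairs to be retained (Theorem \ref{thm:all}). Thus the full no spillover property of \cite{ADGK} is incompatible with connectivity on large meshes of bounded degree. For large rectangular grids with all $G_j=G$, we find the exact number of eigenpairs that determine the model up to scale.
\end{enumerate}

The paper is organized as follows. Section \ref{sec:mono} shows that all choices of $k$ eigenpairs behave alike. Section \ref{sec:mult} bounds the dimension of the set of eigendata that belong to multiple eigenvalues. Section \ref{sec:main} proves the main result. There, models whose eigendata have maximal rank are produced as Lagrange multipliers, and they are too numerous for all of them to have multiple eigenvalues. The last two sections treat the special cases.

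\medskip
{\bf Notation.} We write $N=\dim\cP$, and a subscript $\C$ denotes complexification. A property holds for \emph{generic} $P$ if it holds outside a proper algebraic subset of $\cP_\C$, which may depend on $\cL$. The real generic models form an open dense set of full measure, so they include almost all models with positive definite coefficients. By $k$ eigenpairs we always mean eigenpairs with $k$ different eigenvalues. We write $A>0$ if $A$ is positive definite, and $A[S]$ for a principal submatrix.

\section{Eigenpairs of generic models}\label{sec:mono}

Let $\Omega\subset\cP_\C$ be the Zariski open set of those $P$ for which $\det P$ has degree $dn$ and simple roots. It contains diagonal models, so it is nonempty. Following the eigenvalues along a loop in $\Omega$ permutes them.

\begin{proposition}\label{prop:mono}
Every permutation of the $dn$ eigenvalues is induced by a loop in $\Omega$.
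\end{proposition}

\begin{proof}
Start at $\diag(\varphi_1,\dots,\varphi_n)\in\Omega$ with monic $\varphi_i$. The $dn$ roots can be moved freely as long as they stay distinct. This yields every permutation of the roots of each $\varphi_i$. Since $G$ is connected, it remains to find, for each edge $ij$, a loop that transposes a root of $\varphi_i$ and a root of $\varphi_j$.

Move these two roots to $-\eta$ and $\eta$, where $\eta>0$ is small and the other roots are fixed and nonzero. Placing a constant $b$ in the positions $ij$ and $ji$ replaces the factor $\varphi_i\varphi_j$ of the determinant by $\varphi_i\varphi_j-b^2$. This factor has a multiple root for only finitely many values of $b^2$, all nonzero. Choose a path $\gamma$ from $-\eta$ to $\eta$ in the disc $|\lambda|\le\eta$ along which $\varphi_i\varphi_j$ avoids these values and vanishes only at the ends. Let $b(t)$ be a continuous square root of $(\varphi_i\varphi_j)(\gamma(t))$.

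Then $b$ begins and ends at $0$, and $|b(t)|=O(\eta)$. So the other eigenvalues stay in small disjoint discs away from $0$, and we have a loop in $\Omega$. The eigenvalue $\gamma(t)$ travels from $-\eta$ to $\eta$. Hence the loop induces the required transposition.
\end{proof}

The next statement is an instance of the uniform position principle of algebraic geometry \cite[Chapter III]{ACGH}.

\begin{corollary}\label{cor:uniform}
Let $k\le dn$, and let $W(\Lambda,X)$ be a matrix with polynomial entries whose rank is unchanged when the columns of $X$ are multiplied by nonzero scalars. There is an integer $\rho$ with the following properties.
\begin{itemize}
\item[(i)] For generic $P$, every ordered choice of $k$ eigenpairs gives $\rank W=\rho$.
\item[(ii)] For any $P\in\cP_\C$ and any $k$ eigenpairs whose eigenvalues are simple roots of $\det P$, we have $\rank W\le\rho$.
\end{itemize}
\end{corollary}

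\begin{proof}
Let $\Omega_k$ consist of the pairs $(P,\Lambda)$ with $P\in\Omega$ and $\Lambda$ a list of $k$ different eigenvalues of $P$. It is a finite unramified covering of $\Omega$. By Proposition \ref{prop:mono} it is connected, and being smooth it is irreducible. Locally, $x_a$ can be taken to be a column of $\operatorname{adj}P(\lambda_a)$. Hence $\rank W$ attains its maximum $\rho$ on $\Omega_k$ outside a subvariety of dimension less than $N$. The image of this subvariety in $\Omega$ also has dimension less than $N$, which proves (i). Simple eigenpairs vary continuously, generic models are dense and the rank is lower semicontinuous. This gives (ii).
\end{proof}

\section{Models with multiple eigenvalues}\label{sec:mult}

Call $P\in\cP_\C$ \emph{principally regular} if no principal minor of $P(\lambda)$ is the zero polynomial. For $\alpha\in\C$ let $\cP_\alpha\subset\cP_\C$ be the open set on which all principal minors of $P(\alpha)$ are nonzero. Define
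\[
\Phi(P)=\Big(\text{off-diagonal part of }P,\ \text{diagonal of }P(\alpha);\ \frac{\det P(\lambda)}{\det P(\alpha)}\Big).
\]
Then $\Phi$ maps $\cP_\alpha$ to $\mathcal B\times\mathcal Q$. Here $\mathcal B$, the set of possible values of the first two components, is Zariski open in a vector space of dimension $N-dn$. The set $\mathcal Q$ is the affine space of polynomials $\chi$ with $\deg\chi\le dn$ and $\chi(\alpha)=1$. The following lemma adapts Friedland's argument for the additive and multiplicative inverse eigenvalue problems \cite{Friedland}.

\begin{lemma}\label{lem:proper}
The map $\Phi:\cP_\alpha\to\mathcal B\times\mathcal Q$ is proper in the Euclidean topology and has finite fibres.
\end{lemma}

\begin{proof}
Consider a sequence of models whose images converge in $\mathcal B\times\mathcal Q$. Then $P(\alpha)$ tends to a matrix $A$ with nonzero principal minors, and it suffices to show that the sequence is bounded. Put $\widetilde P(z)=z^dP(\alpha+1/z)$. The off-diagonal entries and the determinant of $\widetilde P$ have bounded coefficients. Its diagonal entries have the form $z^dP_{ii}(\alpha)+\sum_{j<d}u_{ij}z^j$.

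Suppose that $\tau=\max_{i,j}|u_{ij}|^{1/(d-j)}$ is unbounded. Along a subsequence, $\tau\to\infty$ and
\[
\tau^{-d}\widetilde P(\tau z)\longrightarrow z^dA+\diag(v_1(z),\dots,v_n(z)),
\]
where $\deg v_i<d$ and not all $v_i$ vanish. Taking determinants gives
\[
z^{dn}\det A=\sum_{S}z^{d|S|}\det A[S]\prod_{i\notin S}v_i(z).
\]
The term with $S=\{i:v_i=0\}$ is nonzero. Its order at $z=0$ is smaller than $dn$ and smaller than the order of every other term. This is a contradiction, so $\Phi$ is proper. Its fibres are compact affine varieties, hence finite.
\end{proof}

\begin{proposition}\label{prop:mult}
Fix distinct $\lambda_1,\dots,\lambda_k\in\C$. Consider the pairs $(P,X)\in\cP_\C\times\C^{n\times k}$ such that $P$ is principally regular, $P(\lambda_a)x_a=0$ for all $a$, and some $\lambda_a$ is a multiple root of $\det P$. These pairs form a constructible set of dimension less than $N$. Zero columns of $X$ are allowed.
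\end{proposition}

\begin{proof}
Partition the principally regular models according to the numbers $g_a=\dim\ker P(\lambda_a)$ and the orders $\nu_a\ge g_a$ of $\det P$ at $\lambda_a$. Let $Y$ be an irreducible component of one of these finitely many locally closed sets, with $\nu_1\ge2$, say. We must show that $\dim Y+\sum g_a<N$.

Choose $\alpha\notin\{\lambda_1,\dots,\lambda_k\}$ such that $Y$ meets $\cP_\alpha$, and let $\overline Y$ be the closure of $Y\cap\cP_\alpha$ in $\cP_\alpha$. Let $\mathcal Q_\nu\subset\mathcal Q$ consist of the multiples of $\prod(\lambda-\lambda_a)^{\nu_a}$. The variety $\mathcal B\times\mathcal Q_\nu$ is irreducible of dimension $N-\sum\nu_a$ and contains $\Phi(\overline Y)$. By Lemma \ref{lem:proper},
\[
\dim Y\le N-\sum\nu_a\le N-\sum g_a.
\]
Suppose that equality holds throughout. Then $g_1=\nu_1$. Moreover, $\Phi(\overline Y)$ is constructible of full dimension and closed in the Euclidean topology, so it equals $\mathcal B\times\mathcal Q_\nu$.

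Fix $\chi\in\mathcal Q_\nu$ of order exactly $\nu_1$ at $\lambda_1$, and let $T$ be the adjacency matrix of a spanning tree of $G$. For small $\varepsilon>0$ there is $P_\varepsilon\in\overline Y$ with $\Phi(P_\varepsilon)=(\varepsilon T,I;\chi)$. By properness, $P_\varepsilon$ converges along a sequence $\varepsilon\to0$ to a diagonal $P_0\in\overline Y$ with $\det P_0=\chi$. Let $S$ index the zero diagonal entries of $P_0(\lambda_1)$. The nullity at $\lambda_1$ is at least $\nu_1$ throughout $\overline Y$, and $\chi$ has order $\nu_1$. Therefore $|S|=\nu_1\ge2$.

Write $P_\varepsilon(\lambda_1)=\diag(c_1,\dots,c_n)+\varepsilon T$. For $v\notin S$ the numbers $c_v=c_v(\varepsilon)$ have nonzero limits, so the principal block outside $S$ is invertible. As the whole matrix has rank at most $n-|S|$, the Schur complement of this block is zero.

Choose distinct $i,j\in S$ at the smallest distance $L$ in the tree. The interior of the path between them avoids $S$. Expanding the inverse block in a Neumann series expresses the $(i,j)$ entry of the Schur complement as a sum over walks from $i$ to $j$ with interior outside $S$. The path is the only shortest walk. Hence this entry is
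\[
(-1)^{L-1}\varepsilon^L\prod_{v\text{ interior to the path}}c_v^{-1}+O(\varepsilon^{L+1}),
\]
which is nonzero for small $\varepsilon$. This contradiction completes the proof.
\end{proof}

\section{A general update result for sparse models}\label{sec:main}

\begin{definition}\label{def:adm}
A subspace $\cL\subseteq\cP$ is \emph{admissible} if there is an open ball $U\subset\cP$ of models with positive definite coefficients such that every element of the real set $U+\cL$ is principally regular.
\end{definition}

If $\cL$ leaves $A_d$ or $A_0$ fixed, it is admissible, because the principal minors of that coefficient are positive. If $d=2$ and $\cL$ leaves $D$ fixed, it is admissible too. Indeed, at $\lambda=\sqrt{-1}$ every principal submatrix of an element of $U+\cL$ is complex symmetric with positive definite imaginary part, hence nonsingular.

\begin{theorem}\label{thm:main}
Let $G$ be connected and let $\cL\subseteq\cP$ be admissible. For generic $P\in\cP$, every $k\le dn$ and every choice $(\Lambda,X)$ of $k$ eigenpairs of $P$,
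\[
\rank R_{\Lambda,X}|_{\cL_\C}=r_k(\cL).
\]
\end{theorem}

We use three standard facts on semialgebraic sets \cite[Chapters 2 and 9]{BCR}. A polynomial map sends the set where its differential has rank less than $r$ to a set of dimension less than $r$. If the fibres of a semialgebraic map over a semialgebraic set of dimension $a$ all have dimension at least $b\geq0$, then its domain has dimension at least $a+b$. The real points of a complex constructible set of dimension $a$ form a set of real dimension at most $a$. Two ideas in the proof come from rigidity theory: the use of regular fibres \cite{Hendrickson}, and the view of stresses as arising from critical points of an energy \cite{Connelly}.

\begin{proof}
By Corollary \ref{cor:uniform}, the rank in question has a common value $\rho_k$ for generic $P$. Clearly $0=\rho_0\le\rho_1\le\dots\le\rho_k\le r$, where $r=r_k(\cL)$. We show that $r\le\rho_k$, and may assume $r>0$.

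A nonzero polynomial does not vanish on an open set of real points. So we can fix distinct positive numbers $\lambda_1,\dots,\lambda_k$ such that $R_X:=R_{\Lambda,X}$ has rank $r$ on $\cL$ for some real $X$. Define
\[
\mu:\R^{n\times k}\to\cL^*,\qquad
\mu(X)(\Delta)=\sum_{a=1}^kx_a^T\Delta(\lambda_a)x_a.
\]
Since $\Delta$ is symmetric, the differential is given, in the trace inner product, by
\begin{equation}\label{eq:dmu}
d\mu_X(Z)(\Delta)=2\langle Z,R_X(\Delta)\rangle.
\end{equation}
Thus $\rank d\mu_X=\rank R_X|_\cL$, and the image of $\mu$ has dimension $r$. Remove from this image all values taken at points of rank less than $r$. The remaining set $\mathcal Y$ is semialgebraic and still has dimension $r$.

Let $y\in\mathcal Y$. The map $\mu$ has constant rank $r$ near $\mu^{-1}(y)$. Hence this fibre is a nonempty closed submanifold, and by (\ref{eq:dmu}) its normal space at $X$ is $R_X(\cL)$. Let $P\in U$, with $U$ as in Definition \ref{def:adm}. The quadratic form
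\[
X\longmapsto\sum_{a=1}^kx_a^TP(\lambda_a)x_a
\]
is positive definite, so it has a minimizer $X$ on $\mu^{-1}(y)$. Its gradient $2R_X(P)$ is normal to the fibre. Therefore the equation
\begin{equation}\label{eq:lagrange}
R_X(P+\Delta)=0,\qquad\Delta\in\cL,
\end{equation}
is solvable, and its solutions form an affine space of dimension $\dim\cL-r$.

Now consider the semialgebraic set
\[
\mathcal I=\{(\widehat P,X)\in(U+\cL)\times\R^{n\times k}:\ R_X(\widehat P)=0,\ \rank R_X|_\cL=r\}
\]
and the map $(\widehat P,X)\mapsto(\widehat P+\cL,\mu(X))$ from $\mathcal I$ to $(\cP/\cL)\times\cL^*$. By (\ref{eq:lagrange}), its fibre over each point of $((U+\cL)/\cL)\times\mathcal Y$ has dimension at least $\dim\cL-r$. Consequently
\[
\dim\mathcal I\ge(N-\dim\cL)+r+(\dim\cL-r)=N.
\]

All models in $U+\cL$ are principally regular. By Proposition \ref{prop:mult}, there is $(\widehat P,X)\in\mathcal I$ for which no $\lambda_a$ is a multiple root of $\det\widehat P$. The nonzero columns of $X$, say $k'$ in number, are then eigenvectors of $\widehat P$ for simple eigenvalues. The zero columns contribute nothing to the rank. Corollary \ref{cor:uniform}(ii) gives $r\le\rho_{k'}\le\rho_k$.
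\end{proof}

We turn to the updating problems. Choose disjoint sets of $q$ fixed eigenpairs and $p\geq1$ eigenpairs to be changed, each set closed under conjugation. Let $\cF\subseteq\cL$ be the space of real updates that retain the fixed eigenpairs. Regard eigenvectors as points of projective space. The nearby $p$-tuples of pairs with the same conjugation pattern then form a real manifold $\mathcal A$ of dimension $pn$.

Following the $p$ eigenpairs defines a smooth map $\Psi$ from a neighbourhood of $0$ in $\cF$ to $\mathcal A$. We call ({\bf P2}) \emph{locally solvable} if $\Psi$ maps every neighbourhood of $0$ onto a neighbourhood of $\Psi(0)$. Small updates preserve positive definiteness and the signs of nonzero entries, so these physical constraints are respected.

\begin{theorem}\label{thm:update}
Let $\cL$ be admissible and let $P\in\cP$ be generic.
\begin{itemize}
\item[(i)] $\dim\cF=s_q(\cL)$. Any $k$ eigenpairs determine $P$ within $P+\cL$ if $s_k(\cL)=0$.
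\item[(ii)] The map $\Psi$ has constant rank $r_{p+q}(\cL)-r_q(\cL)$ near $0$. Problem {\rm({\bf P2})} is locally solvable if and only if $r_{p+q}(\cL)=(p+q)n$.
\item[(iii)] If $\cL$ leaves $A_d$ fixed and $s_q(\cL)>0$, then every eigenvalue outside the fixed set has nonzero derivative in some direction of $\cF$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For a self-conjugate set of eigenpairs, the kernel of $R_{\Lambda,X}$ on $\cL_\C$ is the complexification of its kernel on $\cL$. Apply Theorem \ref{thm:main}.

(ii) Differentiating $P(\lambda)x=0$ in the direction $\Delta$ gives
\begin{equation}\label{eq:deriv}
\Delta(\lambda)x+\dot\lambda P'(\lambda)x+P(\lambda)\dot x=0.
\end{equation}
At a simple eigenvalue, $x^TP'(\lambda)x\ne0$. So $\dot\lambda=0$ and $\dot x\in\C x$ hold together if and only if $\Delta(\lambda)x=0$. Models near $P$ are generic. Hence the kernel of $d\Psi$ has dimension $s_{p+q}(\cL)$ near $0$, which gives the rank.

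By the constant rank theorem, local solvability means $r_{p+q}-r_q=pn$. The increments $r_j-r_{j-1}$ are at most $n$. They do not increase with $j$, since a generic additional pair imposes no more conditions on a subspace than on the space containing it. Thus $r_{p+q}-r_q=pn$ is equivalent to $r_{p+q}=(p+q)n$.

(iii) By (\ref{eq:deriv}), the derivative of an eigenvalue is a nonzero multiple of the functional $\Delta\mapsto x^T\Delta(\lambda)x$. Append this functional to the map $R_{\Lambda,X}$ of the fixed eigenpairs and apply Corollary \ref{cor:uniform}. Either (iii) holds, or the derivative vanishes on $\cF$ for every generic model and all choices of eigenpairs.

Assume the latter. Take a generic $P$ near a monic diagonal model with distinct real eigenvalues, and take $0\ne\Delta\in\cF$. For small $t$, the model $P+t\Delta$ is generic and has the same space $\cF$. So all its eigenvalues are constant, and $\det(P+t\Delta)=\det P$. For large real $\lambda$ we have $P(\lambda)>0$. The symmetric matrix $P(\lambda)^{-1/2}\Delta(\lambda)P(\lambda)^{-1/2}$ is then nilpotent, hence zero. This contradicts $\Delta\ne0$.
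\end{proof}

\section{Updates for undamped and damped models}

An \emph{equilibrium stress} of $G$ at points $z_1,\dots,z_n\in\R^t$ is a weighting $\omega$ of the edges such that $\sum_j\omega_{ij}(z_i-z_j)=0$ for every $i$. Let $\sigma_t(G)$ be the dimension of the space of such stresses at generic points. For $n\ge t+1$, the graph is \emph{generically rigid in $\R^t$} if
\[
m-\sigma_t(G)=tn-\binom{t+1}2.
\]
We have $\sigma_1(G)=0$ exactly for trees. By Laman's theorem \cite{Laman}, $\sigma_2(G)=0$ exactly when every set of $n'\ge2$ vertices spans at most $2n'-3$ edges. By Gluck's theorem \cite{Gluck}, $\sigma_3(G)=0$ for every planar graph. In particular, a planar triangulation (a maximal planar graph, so $m=3n-6$) with $n\ge4$ is generically rigid in $\R^3$.

\subsection{The undamped case with known $M$}

Let $P(\lambda)=\lambda M+K$ with $M>0$, and let $\cL=\Sy(G)$ consist of the stiffness updates. The new eigenvectors must be $M$-orthogonal to one another and to the fixed ones. Thus $\Psi$ takes values in a submanifold $\mathcal A_M\subseteq\mathcal A$ of dimension $pn-pq-\binom p2$.

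\begin{theorem}\label{thm:undamped}
Let $G$ be connected and let $\lambda M+K\in\cP$ be generic with $M>0$.
\begin{itemize}
\item[(i)] The updates $\Delta K\in\Sy(G)$ that retain any given $q\ge1$ eigenpairs form a space of dimension $\sigma_{q-1}(G)$.
\item[(ii)] Problem {\rm({\bf P2})} is locally solvable within $\mathcal A_M$ if and only if $G$ is generically rigid in $\R^{p+q-1}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The identity $s_q(\Sy(G))=\sigma_{q-1}(G)$ for generic data is known \cite[Theorem 2.4]{GS}, and we recall the reason. Scaling the rows of $X$ corresponds to a diagonal congruence of $\Sy(G)$. So we may assume that row $i$ of $X$ is $(1,z_i^T)$ with generic $z_i$. Then $\Delta K\,X=0$ says that $\Delta K$ has zero row sums and that its off-diagonal entries form an equilibrium stress. Now apply Theorem \ref{thm:update}(i).

(ii) For $X\in\R^{n\times j}$ of rank $j$, the map $Z\mapsto XZ^T+ZX^T$ has a kernel of dimension $\binom j2$. Its image consists of the symmetric matrices whose quadratic form vanishes on $\ker X^T$. Let $\mathcal N(X)$ be the intersection of this image with $\Sy(G)^\perp$, and let $f_j$ be its dimension for generic $X$. Counting the matrices $Z$ orthogonal to $\Sy(G)X$ gives
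\[
r_j=jn-\binom j2-f_j .
\]
By (i), $f_j=0$ if and only if $G$ is generically rigid in $\R^{j-1}$. Adding a column to $X$ can only enlarge $\mathcal N(X)$, so $0=f_0\le f_1\le\dots\le f_n$.

By Theorem \ref{thm:update}(ii), the rank of $\Psi$ is $\dim\mathcal A_M-(f_{p+q}-f_q)$. It remains to show that $f_{p+q}=f_q$ forces $f_q=0$. In that case $f_{q+1}=f_q$. So for generic $X\in\R^{n\times q}$, the space $\mathcal N(X)$ does not change when one column is replaced by a generic vector. Replacing the columns in turn shows that $\mathcal N(X)$ is the same space for all $X$ in a dense set. Since $q<n$, the subspaces $\ker X^T$ of these matrices have dense union in $\R^n$. Every quadratic form in the common space is therefore zero.
\end{proof}

\begin{remark}(Recovery of the chain, and a counting heuristic)
With known mass, any two eigenpairs determine a generic model on a tree. For a chain this recovers, for generic models, the classical reconstruction from two modes \cite{Gladwell}. Three eigenpairs suffice exactly under Laman's condition, and four suffice on every planar graph. For $p+q=n$, part (ii) says that ({\bf P2}) is locally solvable only on the complete graph.

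The heuristic in \cite{BST} predicts uniqueness from $k$ eigenpairs when $m\le\binom n2-\binom{n-k+1}2$. This bound equals $(k-1)n-\binom k2$, the Maxwell count in $\R^{k-1}$. In our setting the exact condition is $\sigma_{k-1}(G)=0$. Laplacians with unit masses form a special subfamily, about which we make no claim.
\end{remark}

\begin{example}
Let $G$ be a cycle and let $u,v$ be two eigenvectors of a generic model. Theorem \ref{thm:main}, applied to the stiffness updates supported on one vertex or on two adjacent vertices, shows that all $u_i$ and all $w_i=u_iv_{i+1}-u_{i+1}v_i$ are nonzero. Since $\sigma_1(G)=1$, the updates that retain both eigenpairs form a line. With indices taken cyclically, it is given by
\[
\Delta K_{i,i+1}=\frac t{w_i},\qquad
\Delta K_{ii}=-\frac t{u_i}\Big(\frac{u_{i+1}}{w_i}+\frac{u_{i-1}}{w_{i-1}}\Big).
\]
By Theorem \ref{thm:update}(iii), this update moves each of the other $n-2$ eigenvalues.
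\end{example}

\subsection{The damped case with one known coefficient}

Let $d=2$. Suppose that two of $M,D,K$ have the pattern $G$ and are updated freely in $\Sy(G)$, while the third is kept fixed. In all three cases $\cL$ is admissible. The numbers $r_k(\cL)$ are also the same in all three cases, since the maps $R_{\Lambda,X}$ differ only by the substitution $\lambda_a\mapsto\lambda_a^2$ or by factors $\lambda_a$.

\begin{lemma}\label{lem:three}
Let $\mathcal S$ be a space of real symmetric matrices with $\dim\mathcal S\ge3$. For generic vectors $y_1,y_2,y_3$, the three functionals $A\mapsto y_a^TAy_b$, $a<b$, are linearly independent on $\mathcal S$.
\end{lemma}

\begin{proof}
Write $[u,v]$ for the functional $A\mapsto u^TAv$ on $\mathcal S$. The functionals $[v,v]$ span $\mathcal S^*$. Suppose that the three functionals of the lemma are always dependent. The triple $(u+v,u,u-v)$ shows that $[u,u],[u,v],[v,v]$ are always dependent. For the triple $(u+tv,u,u+tw)$, take differences, divide by $t$ and let $t\to0$. This shows that $[u,u],[u,v],[u,w]$ are always dependent. Hence $V_u=\{[u,v]:v\in\R^n\}$ has dimension at most two whenever $[u,u]\ne0$.

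If $\dim V_u=2$ for one such $u$, then $[v,v]\in V_u$ for generic $v$, so $\dim\mathcal S\le2$. Otherwise, for generic $u$ and $v$, the nonzero functional $[u,v]$ is proportional to both $[u,u]$ and $[v,v]$, so $\dim\mathcal S=1$. Both cases contradict the assumption.
\end{proof}

\begin{theorem}\label{thm:damped}
In the above situation let $G$ be connected and $P$ generic.
\begin{itemize}
\item[(i)] If $\sigma_{j-1}(G)=0$, then any $2j$ eigenpairs determine the two updated matrices. In particular, eight suffice on every planar graph. For planar triangulations with $n\ge13$, seven do not suffice.
\item[(ii)] Let $G$ be generically rigid in $\R^2$. Then {\rm({\bf P2})} with $p+q=6$ is locally solvable if and only if $m\ge2n$.
\item[(iii)] On a planar triangulation with $n\ge6$, {\rm({\bf P2})} is locally solvable for $p+q\le6$ and is not locally solvable for $p+q\ge8$.
\end{itemize}
In {\rm(i)}, the seven eigenpairs are understood to form a self-conjugate set.
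\end{theorem}

\begin{proof}
To compute $r_k$ we may write $\Delta(\lambda)=(1-\lambda)A+\lambda B$ with $A,B\in\Sy(G)$.

(i) Take $j$ generic vectors with $\lambda_a=0$ and $j$ generic vectors with $\lambda_a=1$. Such data are allowed in the definition of $r_{2j}$. The equations for $A$ and $B$ separate, so $s_{2j}\le2\sigma_{j-1}(G)$. For a triangulation, $s_7\ge2(4n-6)-7n=n-12$. Apply Theorem \ref{thm:update}(i).

(ii) We must decide whether $r_6=6n$. This requires $2(n+m)\ge6n$, that is, $m\ge2n$. Conversely, let $m\ge2n$. Take generic $X,Y\in\R^{n\times3}$ and put $\Theta=\diag(1,2,3)$. Attach the scalar $\varepsilon a/(1+\varepsilon a)$ to $x_a$ and the scalar $1/(1+\varepsilon a)$ to $y_a$. Up to column scaling, the map $R$ becomes
\begin{equation}\label{eq:six}
(A,B)\longmapsto(AX+\varepsilon BX\Theta,\ BY+\varepsilon AY\Theta).
\end{equation}
By rigidity, $\Sy(G)X$ is the whole space $V_X=\{Z:X^TZ=Z^TX\}$, of dimension $3n-3$. Use as coordinates of $Z\in\R^{n\times3}$ a projection of $Z$ onto $V_X$ and the three entries of $X^TZ-Z^TX$ above the diagonal. For the first component of (\ref{eq:six}), these three entries are $\varepsilon(b-a)x_a^TBx_b$. Treat the second component in the same way. After these six coordinates are rescaled, the map tends, as $\varepsilon\to0$, to
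\[
(A,B)\longmapsto\big(AX,\ (y_a^TAy_b)_{a<b};\ BY,\ (x_a^TBx_b)_{a<b}\big).
\]
The spaces $\{A:AX=0\}$ and $\{B:BY=0\}$ have dimension $m-2n+3\ge3$. By Lemma \ref{lem:three}, the limit maps onto $V_X\times\R^3\times V_Y\times\R^3$. So (\ref{eq:six}) is surjective for small $\varepsilon\ne0$.

(iii) A triangulation is generically rigid in $\R^3$. It is therefore generically rigid in $\R^2$, because $f_3\le f_4$. Also $3n-6\ge2n$. Hence $r_6=6n$, and so $r_k=kn$ for $k\le6$. For $k\ge8$ we have $r_k\le\dim\cL=8n-12<kn$.
\end{proof}

For a model without real eigenvalues, $p+q$ is even and part (iii) covers every case. Three complex modes can be prescribed, and four determine the model.

\section{Updates of all coefficient matrices}

The space $\cL=\cP$ is not admissible, and the multiples of $P$ retain every eigenpair. The failure of Theorem \ref{thm:main} for this space can be much larger than this one dimension.

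\begin{example}\label{ex:star}
Let $G$ be a star and $\cL=\cP$. The row of a leaf contains at most $2(d+1)$ free coefficients. So $k\ge2(d+1)$ generic pairs force all leaf rows of $\Delta$ to vanish, and then the central entry too. Thus $s_k(\cP)=0$.

On the other hand, let the row and column of leaf $i$ in $\Delta$ be $t_i$ times those of a generic $P$, and let the central entry be zero. The leaf rows annihilate every eigenpair of $P$. The central row imposes one condition on the $t_i$ per eigenpair. Hence the updates that retain $k$ eigenpairs form a space of dimension at least $n-1-k$.
\end{example}

Nevertheless, a bound on the vertex degrees limits the number of eigenpairs that can be retained. We say that a polynomial row vector $h$ annihilates $(\lambda,x)$ if $h(\lambda)x=0$.

\begin{lemma}\label{lem:row}
Let $V$ be a fixed space of polynomial row vectors of degree at most $d$, and let $P$ be generic. If $h\in V$ annihilates $\dim V$ eigenpairs of $P$, then $h=c^TP$ for a constant vector $c$. If $V$ contains the $i$th row of every model, for some $i$, then $\dim V-1$ eigenpairs suffice.
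\end{lemma}

\begin{proof}
By Corollary \ref{cor:uniform}, the rank of $k$ of the $dn$ functionals $h\mapsto h(\lambda_a)x_a$ on $V$ depends only on $k$. Let $\rho$ be the rank of all of them. Some $\rho$ of them are independent, so any $\rho$ of them span the rest. We have $\rho\le\dim V$, and $\rho\le\dim V-1$ in the second case. Hence $h$ annihilates all eigenpairs.

The columns of $\operatorname{adj}P(\lambda_a)$ are multiples of $x_a$, and the roots of $\det P$ are simple. So $hP^{-1}$ has no poles. It is bounded at infinity because $A_d$ is invertible. Therefore it is constant.
\end{proof}

\begin{theorem}\label{thm:all}
Let $G$ be connected and $P\in\cP$ generic.
\begin{itemize}
\item[(i)] If $G$ has maximum degree $\delta$, then every $\Delta\in\cP$ that retains $(d+1)(\delta+1)-1$ eigenpairs retains all eigenpairs. If $d\ge2$, it is a scalar multiple of $P$.
\item[(ii)] Let every $G_j$ be the grid graph on $\{1,\dots,n_1\}\times\dots\times\{1,\dots,n_\ell\}$, where $\ell\ge2$ and all $n_s\ge3$. Then every $\Delta\in\cP$ that retains $(d+1)(\ell+1)$ eigenpairs is a scalar multiple of $P$. If all $n_s\ge2\ell(d+1)$, no smaller self-conjugate set of eigenpairs has this property.
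\end{itemize}
\end{theorem}

\begin{proof}
(i) Each row ranges over a space of dimension at most $(d+1)(\delta+1)$. By Lemma \ref{lem:row}, $\Delta=CP$ with a constant matrix $C$. So all eigenpairs are retained.

The matrices $CA_j$ are symmetric. Let $d\ge2$, and consider a model in which $A_d=I$, $A_1$ is diagonal with distinct entries, and $A_0$ is the adjacency matrix of $G$. For this model the three symmetry conditions force $C$, in turn, to be symmetric, diagonal and scalar. By semicontinuity, the solution space is one-dimensional for generic $P$ as well.

(ii) Order the vertices lexicographically. Let $S_v$ consist of $v$ and its later neighbours $v+e_s$, so that $|S_v|\le\ell+1$. We match the elements of $S_v$ to distinct neighbours outside $S_v$. Match $v+e_s$ to $v+2e_s$ if this vertex exists. Otherwise choose $t\ne s$, and use $v+e_s-e_t$ if $v_t>1$ and $v+e_s+e_t$ if $v_t=1$. In the last case $v+2e_t$ exists, so no vertex is used twice. Unless $v$ is the first vertex, match $v$ itself to an earlier neighbour.

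Consider the linear conditions on $c$ which say that $c^TP$ is supported on $S_v$. If $A_d=I$ and $A_0$ is the adjacency matrix of the matching, they force $c$ to vanish outside $S_v$ and at every matched element of $S_v$. By semicontinuity, for generic $P$ they force $c=0$ when $v$ is not the first vertex. For the first vertex they leave only the multiples of the first row of $P$.

Let $\Delta$ retain $(d+1)(\ell+1)$ eigenpairs. By Lemma \ref{lem:row}, its first row is a multiple of that of $P$. Subtracting a multiple of $P$, we may assume that it is zero. If all rows before $v$ vanish, then by symmetry row $v$ is supported on $S_v$. It vanishes by Lemma \ref{lem:row} and the previous paragraph. By induction, $\Delta=0$.

Finally, $m=n\sum_s(1-1/n_s)$. For $k<(d+1)(\ell+1)$, the updates that retain a self-conjugate set of $k$ eigenpairs form a space of dimension at least
\[
(d+1)(n+m)-kn\ \ge\ n\Big(1-(d+1)\sum_s\frac1{n_s}\Big).
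\]
If all $n_s\ge2\ell(d+1)$, this is at least $n/2>1$.
\end{proof}

\begin{remark}
The no spillover problem of \cite{ADGK} asks to change $p$ eigenpairs of a pencil and retain the other $n-p$. For a generic real symmetric pencil with $n-p\ge2\delta+1$, part (i) shows that every update which does so, and leaves the pencil regular, must create a new coupling. On a large planar rectangular grid with all $G_j=G$, part (ii) gives the exact thresholds six for $(M,K)$ and nine for $(M,D,K)$.
\end{remark}

\medskip\noindent{\bf Conclusion.}
For a generic symmetric model with a connected graph, the eigenpairs constrain every admissible space of updates exactly as generic data do. This determines the dimension of the space of connectivity preserving no spillover updates and decides local solvability of the updating problem. For undamped models with known mass, both answers are rigidity invariants of the graph. For a nongeneric model, such as one with a geometric symmetry, $s_q(\cL)$ is only a lower bound for that dimension. When all coefficient matrices are updated, we have proved a general bound and the exact threshold for large grids. An exact formula for arbitrary graphs in that case is not obtained here.

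\end{document}
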